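# A short convergence proof for Winner-Take-All automata networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Jin, Leung, Leung and Wong introduced automata networks in which each column (or row) of neurons elects one winner. Ties go to the old winner if possible, and otherwise to the least index. Their convergence theorem for the parallel mode states that a network with symmetric weights ends in a stable state or a cycle of length 2, and in a stable state if the weight matrix is also nonnegative definite. We give a short proof of this theorem. The update, including its tie rule, sends each feasible state to the unique minimizer of a symmetric cost, and the bound on the period then follows from one inequality. No perturbation, auxiliary network or analysis of cycles is needed. The proof also closes a gap in the original argument. Their results on the sequential mode are derived, under the original sign conditions on the weights, from one standard identity.

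*Keywords:* Automata network; Winner-Take-All; Energy function; Parallel update; Tie-breaking

## 1. Introduction

Many combinatorial optimization problems ask for the minimum of a quadratic function over 0–1 matrices with exactly one 1 in each column. The Winner-Take-All (WTA) networks of Xu et al. [11] enforce this constraint through their dynamics. Their use as solvers rests on two convergence results, Theorem 1 of [11] for the sequential mode and Theorem 2 for the parallel mode. The first is a version of Hopfield's energy argument [6]. The second is the harder one, and it is our main concern.

Parallel networks with symmetric weights have a long history. Goles and Olivos [4] proved that threshold networks have period at most 2. Goles-Chacc, Fogelman-Soulié and Pellegrin [5] developed the energy method for these networks, including the two-step energy used below and the role of nonnegative definiteness. Bruck and Goodman [1] reduced the parallel mode to the sequential mode of a doubled network, and the same reduction is applied to vector-valued neurons in [10]. The closest earlier result is that of Poljak and Sůra [8], who proved period at most 2 for competition among several alternatives when ties follow a fixed priority order. Poljak and Turzík [9] extended this line of work by convexity. A short proof for networks without ties is given by Mossel, Neeman and Tamuz [7, Proposition 6.6].

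In the networks of [11], the priority order depends on the current state. The proof in [11] tries to remove ties by perturbing the thresholds, but this changes the trajectories (Section 4.1). We observe instead that the tie rule is itself the minimization of a *symmetric* cost. The network therefore always moves to a unique "nearest" state, and the familiar argument that nearest-neighbor graphs have no cycles longer than 2 applies (see, e.g., [3]). The energies, the nearest-neighbor argument and the use of a lexicographic order are all standard. Our contribution is the symmetric description of the tie rule and the resulting proof. No earlier theorem is used in the proofs.

Section 2 defines the networks. Section 3 contains the theorems, numbered as in [11], with their proofs. Section 4 gives comparisons and an application, and Section 5 concludes.

## 2. The WTA-type networks

Let $N=\{1,\dots,n\}$ and $M=\{1,\dots,m\}$. The neurons are the pairs $(a,i)\in N\times M$. A state is an $n\times m$ matrix of zeros and ones, which we also read as a vector in $\mathbb R^{nm}$. The weights form a real matrix $W=(w_{a,i;b,j})$, and the thresholds form a real vector $T=(t_{a,i})$. The *potentials* at a state $X$ are

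$$u_{a,i}(X)=[WX-T]_{a,i}.$$

Let $\Omega_c$ be the set of states with exactly one 1 in each column. For $X\in\Omega_c$, the row containing the 1 of column $i$ is called the *winner* of that column and is denoted by $X_i\in N$.

**Definition 1.** To *update* column $i$ of $X\in\Omega_c$ is to choose its new winner among the rows $b$ that maximize $u_{b,i}(X)$. The old winner $X_i$ is chosen if it is such a row. Otherwise the least such row is chosen. This is the Old-Winner-Least-Index (OWLI) rule of [11].

**Definition 2.** The sequential network $\mathcal N_1$ updates one column at each step, and every column is selected infinitely often. The parallel network $\mathcal N_3$ updates all columns at each step. The networks $\mathcal N_2$ and $\mathcal N_4$ are their counterparts for rows, with feasible set $\Omega_r$. The state at time $t$ is $V(t)$. A state is *stable* if no update changes it.

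The condition on $\mathcal N_1$ holds for cyclic sweeps and, with probability one, for independent uniform choices of columns. The network $\mathcal N_3$ may also start outside $\Omega_c$. However its first ties are resolved, it has $V(1)\in\Omega_c$.

Transposition turns $\mathcal N_2$ and $\mathcal N_4$ into $\mathcal N_1$ and $\mathcal N_3$, so all proofs are written for columns.

## 3. Theory of the WTA-type networks

Throughout this section, $W$ is symmetric. Put

$$E(X)=-\tfrac12X^{\mathsf T}WX+T^{\mathsf T}X,$$

$$C^{(k)}_{a,b}=w_{a,k;a,k}+w_{b,k;b,k}-2w_{a,k;b,k},\qquad R^{(a)}_{i,j}=w_{a,i;a,i}+w_{a,j;a,j}-2w_{a,i;a,j}.$$

### 3.1. Feasibility

We begin with the sequential mode, for which the argument is the classical one.

**Theorem 1.** *Let $W$ be symmetric. If all $C^{(k)}_{a,b}\ge0$, then from every $V(0)\in\Omega_c$ the energy $E$ is nonincreasing along $\mathcal N_1$, and $\mathcal N_1$ reaches a stable state. The same holds for $\mathcal N_2$ and $\Omega_r$ if all $R^{(a)}_{i,j}\ge0$.*

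**Proof.** For any $X,Y\in\Omega_c$, expanding $E$ with $\Delta=Y-X$ gives

$$E(X)-E(Y)=\sum_{i\in M}\bigl[u_{Y_i,i}(X)-u_{X_i,i}(X)\bigr]+\tfrac12\Delta^{\mathsf T}W\Delta. \tag{1}$$

Suppose $Y\ne X$ is obtained by updating any set of columns of $X$. Under the OWLI rule a winner is replaced only by a row of strictly larger potential, so the sum in (1) is positive. Hence

$$\Delta^{\mathsf T}W\Delta\ge0\quad\Longrightarrow\quad E(Y)<E(X). \tag{2}$$

If only column $k$ is updated, then $\Delta^{\mathsf T}W\Delta=C^{(k)}_{X_k,Y_k}\ge0$. Thus every change lowers $E$. Since $\Omega_c$ is finite, the state is eventually constant. Every column is still updated after that time, so the final state is stable. □

We now turn to the main theorem.

**Theorem 2.** *Let $W$ be symmetric. From any initial state, each of $\mathcal N_3$ and $\mathcal N_4$ reaches a stable state or a cycle of length 2. If $W$ is also nonnegative definite, it reaches a stable state. Moreover,*

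$$E_2(V(t))=-V(t-1)^{\mathsf T}WV(t)+T^{\mathsf T}[V(t)+V(t-1)]$$

*is an energy function: $E_2(V(t+1))\le E_2(V(t))$ whenever $V(t-1)$ is feasible, that is, lies in $\Omega_c$ for $\mathcal N_3$ or in $\Omega_r$ for $\mathcal N_4$.*

**Proof.** For $a,b\in N$, let $d(a,b)=a+b$ if $a\ne b$, and let $d(a,a)=0$. Order $\mathbb R^2$ lexicographically, and for $X,Y\in\Omega_c$ define

$$H(X,Y)=\Bigl(-X^{\mathsf T}WY+T^{\mathsf T}(X+Y),\ \sum_{i\in M}d(X_i,Y_i)\Bigr).$$

Then $H(X,Y)=H(Y,X)$, and

$$H(X,Y)=(T^{\mathsf T}X,\,0)+\sum_{i\in M}\bigl(-u_{Y_i,i}(X),\ d(X_i,Y_i)\bigr). \tag{3}$$

Fix $X$. The $i$th summand depends on $Y$ only through $Y_i$. To minimize it, we must first maximize the potential, then prefer $Y_i=X_i$, and then prefer the least index. This is exactly the OWLI rule. Since the lexicographic order respects addition, *the successor of $X$ is the unique minimizer of $H(X,\cdot)$ on $\Omega_c$.*

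Consequently, whenever $V(t-1)\in\Omega_c$,

$$H(V(t),V(t+1))\ \le\ H(V(t),V(t-1))\ =\ H(V(t-1),V(t)), \tag{4}$$

with equality only if $V(t+1)=V(t-1)$. The first coordinates in (4) give $E_2(V(t+1))\le E_2(V(t))$. Since $H$ takes finitely many values, equality holds in (4) for some $t\ge2$. Then $V(t+1)=V(t-1)$, and from that time on the trajectory has period 1 or 2.

If $W$ is nonnegative definite, then by (2) every change lowers $E$, which excludes a cycle of length 2. □

**Remark 1.** The feasibility condition holds for all $t\ge1$ if $V(0)$ is feasible, and for all $t\ge2$ in every case. It is implicit in [11], where the compared states are taken to have one winner per column, and it cannot be dropped. For $n=m=1$, $W=0$, $T=1$ and $V(0)=0$, we have $E_2(V(1))=1$ and $E_2(V(2))=2$. The convergence assertions need no condition on $V(0)$.

**Remark 2.** The function $d$ is the usual distance on a star whose $a$th ray has length $a$. The OWLI rule thus selects, among the rows of maximal potential, the one nearest to the old winner.

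### 3.2. Reliability and efficiency

Identity (1) also gives the other general results of [11] on the sequential mode. Call $X\in\Omega_c$ a *local minimizer* if $E(X)\le E(Y)$ for every $Y\in\Omega_c$ that differs from $X$ in one column.

**Theorem 3.** *Let $W$ be symmetric. If all $C^{(k)}_{a,b}\ge0$, every local minimizer is a stable state of $\mathcal N_1$. If all $C^{(k)}_{a,b}\le0$, every stable state is a local minimizer. If all $C^{(k)}_{a,b}=0$, the two notions coincide. The same holds for $\mathcal N_2$, with rows in place of columns and $R$ in place of $C$.*

**Proof.** Let $Y$ arise from $X$ by replacing the winner $a=X_k$ with $b$. By (1),

$$E(Y)-E(X)=\bigl[u_{a,k}(X)-u_{b,k}(X)\bigr]-\tfrac12C^{(k)}_{a,b}. \tag{5}$$

The state $X$ is a local minimizer exactly when the left side is nonnegative for all $k$ and $b$. It is stable exactly when the bracket is nonnegative for all $k$ and $b$. The three assertions follow. □

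### 3.3. Iteration bounds

An *iteration* is a sweep through all the columns. Assume that some state of $\Omega_c$ is unstable, since otherwise there is nothing to bound. Let $e$ be the least positive value of $\max_b u_{b,k}(X)-u_{a,k}(X)$ over $X\in\Omega_c$, $a\in N$ and $k\in M$. Put $f=\frac12\min_{k,\,a\ne b}C^{(k)}_{a,b}$ and $t_M=\max_{a,i}|t_{a,i}|$, and let $\rho(W)$ be the spectral radius of $W$.

**Theorem 4.** *If $W$ is symmetric and all $C^{(k)}_{a,b}\ge0$, then from any state of $\Omega_c$ the network $\mathcal N_1$, run in sweeps, reaches a stable state within $(\rho(W)m+2mt_M)/(e+f)$ iterations.*

**Proof.** Each $X\in\Omega_c$ has $\|X\|_2^2=m$, so $|E(X)|\le\frac12\rho(W)m+mt_M$. By (5), every change lowers $E$ by at least $e+f$. Every iteration that begins at an unstable state contains a change. □

The bound stated in [11] has $\rho(W)m^2$ in place of $\rho(W)m$.

## 4. Comparisons and an application

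### 4.1. Comparison with the original proof

The proof of Theorem 2 in [11] introduces a minimal gap between potentials and builds a second network with perturbed thresholds. It then compares the two networks, analyzes the cycles of the second one, and treats the nonnegative definite case with a further energy. Besides $E_2$, it uses two perturbed energies. In our proof the cycle bound and the monotonicity of $E_2$ both come from (4), and the nonnegative definite case is an instance of (2).

The original proof also asserts that the two networks have the same trajectories, and this is false. Take $n=3$, $m=1$, $W=0$ and $T=(1,0,0)^{\mathsf T}$. Under the OWLI rule, the states with winners 2 and 3 are both stable. The perturbed thresholds of [11] are $(1,\frac13,\frac23)^{\mathsf T}$, and they send winner 3 to winner 2. No other threshold perturbation can help, because a network with $W=0$ and no ties has only one stable state. The theorem itself is true, as shown above.

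### 4.2. Comparison with other arguments

The shortest alternative that we can assemble from the literature runs as follows. One bounds the nonzero gaps between potentials from below and adds a smaller positive multiple of the identity to $W$, so that old winners win their ties. One checks that the trajectories are unchanged. The remaining ties are then handled either by the fixed-priority argument of [8], or by a second and still smaller perturbation followed by the argument for networks without ties, as in [7].

The proof above keeps only the last of these steps, the basic inequality for networks without ties. The gap estimate, the small parameters, the comparison of trajectories and the separate treatment of ties are all replaced by the definition of $d$.

### 4.3. Application to label propagation

Let $A$ be the adjacency matrix of an undirected graph on $M$, and take $w_{a,i;b,j}=\delta_{ab}A_{ij}$ and $T=0$. Then $u_{a,i}$ counts the neighbors of vertex $i$ that carry the label $a$. After the order of the labels is reversed, $\mathcal N_3$ is the synchronous form of the algorithm LPA-Prec-Max, whose convergence Cordasco and Gargano ask about at the end of [2]. By Theorem 2, its eventual period is 1 or 2. This also follows by the longer route of Section 4.2, and we claim no priority for it.

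## 5. Conclusion

For symmetric weights, the parallel WTA update with the OWLI rule is the unique minimizer of a symmetric cost. This observation gives both the two-step energy and the bound on the period in a single inequality. One quadratic identity gives the nonnegative definite case and the results on the sequential mode. The alternating network $\mathcal N_5$ and the results of [11] specific to the traveling salesman problem are not treated here.
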